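# A short proof of the complexity bounds for fast rejection sampling of tilted Archimedean generators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fast rejection algorithm of Hofert samples an exponentially-tilted infinitely divisible distribution on the positive real line as a sum of independent pieces. Its expected number of iterations never exceeds that of the standard rejection algorithm, and it grows only logarithmically in the latter. We give a short proof of this theorem which requires neither calculus nor a subdivision of the parameter range in which the distribution is split. The algorithm selects the number of pieces from two candidates, and each candidate yields one of the two assertions in a single line. A separate argument shows that, if standard rejection takes $c$ iterations on average, then fast rejection takes between $e\log c$ and $1+e\log c$, and that no other factorization of the generator, with standard rejection applied to each factor, takes fewer.

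**Keywords**

Tilted Archimedean generators, Laplace-Stieltjes transforms, rejection sampling, infinite divisibility, nested Archimedean copulas.

**AMS 2000 subject classifications**

Primary 65C10; secondary 60E07, 60E10.

## 1 Introduction

Exponentially-tilted distributions occur as mixing distributions of nested Archimedean copulas, for example in the family of Clayton. They can be sampled exactly by rejection from the untilted distribution, see Brix (1999) for the Stable case. For a generator $\psi$ and a tilt $h$, this takes $c=1/\psi(h)$ iterations on average, which is often prohibitive.

For infinitely divisible distributions, Hofert (2009), published as Hofert (2011a), therefore applies rejection to about $\log c$ independent summands. His Theorem 3.7 states that this is exact, that it takes at most $c$ iterations on average, and that its complexity is $\mathcal O(\log c)$ if $\log c>1$. Here and below, complexity means the expected number of iterations, so drawing one proposal counts as one unit. All numbering and comparisons refer to the 2009 version.

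Hofert's proof locates the minimum of the convex function $xc^{1/x}$ and then bounds the cost of $\lfloor\log c\rfloor$ summands in two ways. For the comparison with $c$, it treats $c\in(e,e^2)$ and $c\in[e^2,\infty)$ separately and uses $\sqrt c\log c<c$ on the second interval. For the logarithmic order, it estimates the ratio $(\log c)/\lfloor\log c\rfloor$ and arrives at $e^2\log c$. Grabchak (2019, Section 4) uses the same splitting for tempered Lévy processes. He also minimizes over real $x$ and states the inequality under which splitting pays off, but does not verify it for a rounded minimizer in general. For the Stable case, see further Hofert (2011b), as well as the algorithms of Devroye (2009) and Qu et al. (2021), which rest on other ideas and have uniformly bounded complexity.

Our proof replaces the steps listed above by one observation. The cost of fast rejection is the *sum* of the costs of the pieces, whereas the cost of standard rejection is their *product*. Rounding $\log c$ down makes each piece cost at least 2, so the sum is at most the product. Rounding $\log c$ up makes each piece cost at most $e$, so the sum is logarithmic.

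The algorithm and the theorem are Hofert's, and the rejection lemma is classical. Keeping the cost per piece below $e$ is also a familiar device; it appears, for a variant of the algorithm in the Stable case, at the end of Section 3.2 of Hofert (2009). Our contribution is the shorter derivation of the full theorem, together with the sharper bounds of Proposition 3.3.

Section 2 recalls the algorithms. Section 3.1 contains the proof, and Section 3.2 adds the results on optimality, which the proof does not use. Section 4 treats two examples and Section 5 concludes.

## 2 Rejection algorithms for tilted Archimedean generators

Let $\Psi_\infty$ denote the class of completely monotone Archimedean generators. By Bernstein's Theorem, these are precisely the Laplace-Stieltjes transforms $\varphi=\mathcal{LS}[F]$ of distribution functions $F$ on $(0,\infty)$, and $\varphi$ determines $F=\mathcal{LS}^{-1}[\varphi]$, see Feller (1971, Chapter XIII). In particular, $0<\varphi(h)\le1$ for all $h\in[0,\infty)$. The *tilt* of $\varphi$ by $h$ is $\tilde\varphi(t)=\varphi(t+h)/\varphi(h)$.

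**Algorithm 2.1 (Standard rejection for $\varphi$)**

(1) Draw $W\sim\mathcal{LS}^{-1}[\varphi]$ and $U\sim U[0,1]$, independently of each other and of all earlier draws.

(2) If $U\le e^{-hW}$, return $W$. Otherwise go to Step (1).

The following fact is well known, see e.g. Devroye (1986, pp. 40–42). We include a proof which does not require a density.

**Lemma 2.2**
Let $\varphi\in\Psi_\infty$ and $h\in[0,\infty)$. Algorithm 2.1 takes $1/\varphi(h)$ iterations on average, and its output has Laplace-Stieltjes transform $\tilde\varphi$.

**Proof**
Integrating over $U$ gives
$$\mathbb E\big[e^{-tW}\mathbb 1_{\{U\le e^{-hW}\}}\big]=\mathbb E\big[e^{-(t+h)W}\big]=\varphi(t+h),\quad t\in[0,\infty).$$
Taking $t=0$ shows that each iteration succeeds with probability $p=\varphi(h)>0$, so the number of iterations is Geometric with mean $1/p$. Summing over the index of the first success, the output has transform $\sum_{j\ge1}(1-p)^{j-1}\varphi(t+h)=\tilde\varphi(t)$. □

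Now fix $h\in[0,\infty)$ and a generator $\psi$ with $\psi^{1/k}\in\Psi_\infty$ for every $k\in\mathbb N$, that is, one whose distribution is infinitely divisible. Put
$$c=1/\psi(h)\in[1,\infty),\qquad N(x)=xc^{1/x},\quad x\in(0,\infty).$$

**Algorithm 2.3 (Fast rejection, Hofert (2009))**

(1) If $\log c\le1$, set $m=1$. Otherwise let $m$ be whichever of $\lfloor\log c\rfloor$ and $\lceil\log c\rceil$ gives the smaller value of $N$, taking $\lfloor\log c\rfloor$ in case of a tie.

(2) Run Algorithm 2.1 for $\psi^{1/m}$ independently $m$ times and return the sum of the outputs.

Step (1) is the rule given in Equation (5) of Hofert (2009).

## 3 The complexity of fast rejection

### 3.1 Comparing a sum with a product

The following is Theorem 3.7 of Hofert (2009), with an explicit bound in place of the $\mathcal O$-term.

**Theorem 3.1**
Let $\psi^{1/k}\in\Psi_\infty$ for every $k\in\mathbb N$, let $h\in[0,\infty)$, and let $c=1/\psi(h)$.

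(1) For every $k\in\mathbb N$, the function $\tilde\psi^{1/k}$ is a Laplace-Stieltjes transform, and a sum of $k$ i.i.d. random variables with this transform has distribution $\mathcal{LS}^{-1}[\tilde\psi]$.

(2) Algorithm 2.3 samples $\mathcal{LS}^{-1}[\tilde\psi]$ with expected number of iterations $N(m)\le c$. If $\log c>1$, then also $N(m)\le e\lceil\log c\rceil\le2e\log c$, so the complexity is $\mathcal O(\log(1/\psi(h)))$.

**Proof**
By Lemma 2.2, a run of Algorithm 2.1 for $\psi^{1/k}$ takes $c^{1/k}$ iterations on average, and its output has transform $\tilde\psi^{1/k}$. Over $k$ independent runs, the transforms multiply to $\tilde\psi$ and the expected numbers of iterations add up to $N(k)$. This proves Part (1) and leaves only the bounds in Part (2).

If $\log c\le1$, then $N(m)=N(1)=c$. Otherwise $N(m)=\min\{N(l),N(u)\}$, where $l=\lfloor\log c\rfloor$ and $u=\lceil\log c\rceil$. As $1\le l\le\log c\le u$, we have $c^{1/u}\le e\le c^{1/l}$. Writing $a=c^{1/l}\ge2$ and using $l\le2^{l-1}\le a^{l-1}$, we obtain
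$$N(m)\le la\le a^l=c\qquad\text{and}\qquad N(m)\le uc^{1/u}\le eu.\qquad\square$$

**Remark 3.2**

(1) Rounding up alone would not prove the theorem. For $c=3$ we have $u=2$ and $N(u)=2\sqrt3>c$.

(2) The argument does not depend on the pieces being identically distributed. Suppose only that $\psi=\varphi_1\cdots\varphi_k$ with $\varphi_i\in\Psi_\infty$ and $a_i=1/\varphi_i(h)\in[2,A]$ for all $i$. By Lemma 2.2, adding the outputs of independent runs of Algorithm 2.1 for the $\varphi_i$ samples $\mathcal{LS}^{-1}[\tilde\psi]$ in $\sum_i a_i$ iterations on average. Since $x+y\le xy$ for $x,y\ge2$, induction gives $\sum_i a_i\le\prod_i a_i=c$. Since $2^k\le c$, we also have $\sum_i a_i\le A\log_2c$.

### 3.2 Optimality and sharp bounds

Although it is not part of the statement of his theorem, Hofert (2009) shows in its proof that $m$ minimizes $N$ over $\mathbb N$. The next result recovers this fact, extends it to unequal factors, and determines $N(m)$ up to one iteration.

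**Proposition 3.3**
Under the assumptions of Theorem 3.1, the following statements hold.

(1) If $\psi=\varphi_1\cdots\varphi_k$ with $k\in\mathbb N$ and $\varphi_i\in\Psi_\infty$, then $\sum_{i=1}^k1/\varphi_i(h)\ge N(k)\ge N(m)$.

(2) $e\log c\le N(m)\le1+e\log c$. The lower bound is attained if $\log c\in\mathbb N$, and the upper bound if $c=1$.

**Proof**
The first inequality in Part (1) is the inequality of arithmetic and geometric means. Let $L=\log c$. If $L=0$, then $N(k)=k$ and $m=1$, which settles all remaining claims. So assume $L>0$. For $x,y>0$, the inequality $z\le e^{z-1}$ with $z=x/y$ gives
$$\frac{N(x)}{N(y)}=\frac xy\exp\Big(\frac Lx-\frac Ly\Big)\le\exp\Big(\frac{(x-y)(x-L)}{xy}\Big).$$
Hence
$$N(x)\le N(y)\quad\text{whenever $x$ lies between $y$ and $L$, endpoints included.}\tag{1}$$
For any $k\in\mathbb N$, one of the candidates in Step (1) of Algorithm 2.3 lies between $k$ and $L$. This is the number 1 if $L\le1$, and $\lfloor L\rfloor$ or $\lceil L\rceil$ otherwise. Thus $N(m)\le N(k)$, which completes Part (1).

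For Part (2), taking $x=L$ and $y=m$ in (1) gives $eL=N(L)\le N(m)$, with equality if $L\in\mathbb N$, as then $m=L$. Further, $e^s\le1+(e-1)s$ for $s\in[0,1]$ by convexity. With $u=\lceil L\rceil$, it follows that
$$N(m)\le ue^{L/u}\le u+(e-1)L\le1+eL.\qquad\square$$

## 4 Examples

### 4.1 Exponentially-tilted Stable distributions

Let $\psi(t)=\exp(-V_0t^\alpha)$ with $V_0\in(0,\infty)$ and $\alpha\in(0,1]$. Each root $\psi^{1/k}$ is again a Stable generator, with $V_0/k$ in place of $V_0$, so the results of Section 3 apply with $\log c=V_0h^\alpha$. Standard rejection takes $\exp(V_0h^\alpha)$ iterations on average, while fast rejection takes between $eV_0h^\alpha$ and $1+eV_0h^\alpha$.

### 4.2 Nested Clayton copulas

For a nested Clayton copula with parameters $0<\vartheta_0\le\vartheta_1$, the algorithm of McNeil (2008) first draws $V_0\sim\Gamma(1/\vartheta_0,1)$. It then samples the distribution with transform $\exp(-V_0((1+t)^\alpha-1))$, where $\alpha=\vartheta_0/\vartheta_1$. This is the setting of Section 4.1 with $h=1$.

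Since $\mathbb E[V_0]=1/\vartheta_0$, the unconditional expected number of iterations of fast rejection lies in $[e/\vartheta_0,\,1+e/\vartheta_0]$, whatever the value of $\vartheta_1$. For standard rejection it equals
$$\mathbb E[e^{V_0}]=\frac1{\Gamma(1/\vartheta_0)}\int_0^\infty x^{1/\vartheta_0-1}\,dx=\infty.$$
This is consistent with the very long run times of standard rejection under weak dependence in Table 5 of Hofert (2009).

## 5 Conclusion

For infinitely divisible distributions on the positive real line and $\log c>1$, both complexity bounds for the fast rejection algorithm follow from
$$c^{1/\lceil\log c\rceil}\le e\le c^{1/\lfloor\log c\rfloor}.$$
The left inequality gives the logarithmic order. The right one gives the comparison with standard rejection, because a sum of numbers which are all at least 2 does not exceed their product. By Proposition 3.3, the leading constant $e$ cannot be lowered by any other factorization of the generator, as long as each factor is sampled by standard rejection.
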